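# Competing AI, revisited: Why does competition feedback hurt predictors?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short proofs that competition for users raises the population risk of machine learning predictors, in the model of Ginart, Zhang, Kwon and Zou (2021). The original arguments use binomial tail estimates, a coupling of time-changed random walks, a variance inequality for truncated binomials, and MacQueen's convergence theorem for sequential $k$-means. We need none of these. We let the competition play out on a group of users too rare to appear in the seed data. For nearest neighbors, one submartingale then gives a risk gap that does not shrink with the seed size. For least squares, a direct argument shows that the worst-case risk ratio is unbounded, whereas the original theorem states bounds below 2. We also derive the companion theorem on the best number of predictors from Jensen's inequality.

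## 1 Introduction

This paper asks why predictors that compete for data become worse on the population as a whole. Picture two recommendation services, neither of which has met a certain uncommon kind of customer. The first two such customers have opposite tastes and happen to pick different services. From then on, each service mostly attracts the customers who confirm what it already believes. One of them may never learn what most of the group wants.

Ginart et al. (2021), henceforth GZKZ, modeled this kind of feedback. Their main theoretical result is that competition increases population risk. It has three parts, covering non-parametric learners, nearest neighbors and least squares (their Theorems 4.1–4.3). A companion result (their Theorem 4.4) concerns the quality that users experience.

Much of the work in their proofs goes into controlling the random seed sets. In the story above there is nothing to control, because the seeds contain no customer of the relevant kind.

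**Contributions** We prove all four theorems from scratch. We keep two hypotheses that GZKZ use in their proofs but omit from their statements. Appendix A shows that neither can simply be dropped.

1. For nearest neighbors, a calculation about two users replaces the binomial estimates, and a one-step inequality replaces the coupling. The resulting bound is stronger and covers every positive information efficiency.
2. For least squares, one example proves both original bounds and improves them to $\infty$. It needs neither $k$-means nor truncated binomials.
3. For user quality, concavity replaces the central limit argument, and no computer algebra is needed.

The original proof of Theorem 4.1 is already short, and we only trim it.

## 2 Model for competing predictors

There are $k$ predictors, all using the same learning algorithm, and a population distribution $\mathcal D$ on pairs $(x,y)$. Each predictor starts with its own $s\ge1$ i.i.d. *seed* samples. In each round a fresh user $(x,y)\sim\mathcal D$ arrives and selects one predictor. Only that predictor receives $(x,y)$ and retrains.

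**User choice** If the predictions are $\hat y^{(1)},\dots,\hat y^{(k)}$, the user selects $i$ with probability proportional to $\exp(-\alpha\,\ell(y,\hat y^{(i)}))$. Here $\ell$ is the 0–1 loss for classification and the squared loss for regression. The parameter $\alpha\ge0$ is the *information efficiency*. When $\alpha=\infty$, the user selects uniformly among the predictors of least loss. In classification, a wrong predictor is therefore selected with probability at most $1/k$, and a correct one with probability at least $1/k$.

**Risk** We write $\mathcal R^k_t$ for the loss on $\mathcal D$ after $t$ rounds, averaged over the $k$ predictors and over the randomness of the competition. Thus $\mathcal R^1_t$ is the risk of a learner with $s+t$ i.i.d. samples. As in GZKZ, the nearest-neighbor rule takes a majority vote among equally near neighbors. A tied vote may be settled arbitrarily.

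## 3 Theoretical analysis

We state each result and compare it with the original. The proofs are in Appendix B.

### 3.1 Cost of competition for predictors

The first result is GZKZ's Theorem 4.1. Their proof takes a non-parametric method to be unable to predict a label it has never seen. We make this explicit.

**Theorem 3.1.** *Let $\alpha=\infty$. Suppose the learning algorithm predicts only labels present in its data, and its asymptotic risk on i.i.d. data is at most $C$ times the Bayes risk. Then there is a $\mathcal D$ such that $\mathcal R^k_t/\mathcal R^1_t\to\infty$ for all $s\ge1$ and $k\ge2$.*

Perfectly informed users never correct a predictor while a rival has the right answer. With finite $\alpha$ they sometimes do, and we must show that these corrections can be too infrequent to help.

**Theorem 3.2.** *Let two predictors use the nearest-neighbor rule, with any $s\ge1$. Let $0<\epsilon<\frac12$ and $\log\frac{1-\epsilon}{\epsilon}<\alpha<\infty$, and put $\mu=\frac{1-\epsilon}{\epsilon e^\alpha}<1$. There is a $\mathcal D$, with Bayes risk strictly between $0$ and $\epsilon$, for which the following limit exists and satisfies*
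$$\lim_{t\to\infty}\frac{\mathcal R^2_t}{\mathcal R^1_t}\ \ge\ 1+\frac14\Big(\frac12-\epsilon\Big)(1-\mu)^2. \tag{1}$$
*In particular, if $s\ge2$ and $\log2<\alpha<\infty$, there is a $\mathcal D$ with*
$$\lim_{t\to\infty}\frac{\mathcal R^2_t}{\mathcal R^1_t}\ \ge\ 1+\frac1{54\sqrt{2s}}\Big(\frac8{9\sqrt s}\Big)^{s/2}\Big(1-\frac2{2+e^\alpha}\Big)^2. \tag{2}$$

Inequality (2) is GZKZ's Theorem 4.2, and the case $\alpha=\infty$ is covered by Theorem 3.1. Their appendix also gives an $\epsilon$-dependent bound, which in our notation reads
$$1+\frac{(4\epsilon(1-\epsilon))^{s/2}}{9\sqrt{2s}}\Big(\frac12-\epsilon\Big)\Big(\frac{1-\mu}{1+\mu}\Big)^2 .$$
Inequality (1) dominates this factor by factor. Unlike both original bounds, (1) does not decay with $s$.

**Theorem 3.3.** *Let $k\ge2$ predictors use ordinary least squares, with any $s\ge1$ and $0<\alpha\le\infty$. Then*
$$\lim_{t\to\infty}\ \sup_{\mathcal D}\ \frac{\mathcal R^k_t}{\mathcal R^1_t}=\infty,$$
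*where $\mathcal D$ ranges over linear models $Y=XW+\xi$ with $\mathbf E(\xi\mid X)=0$ and positive, finite noise variance.*

GZKZ's Theorem 4.3 bounds this limit below by $1+1/(7056s^{3/2})$ for $\alpha>0$, and by $2k/(k+1)$ for $\alpha=\infty$. Both parts follow. The ratio is unbounded because a predictor that captures a rare group ends up wrong about almost everyone else.

### 3.2 Prediction quality for users

Fix $t$ and consider a user who arrives after $t$ rounds of a classification task. Let $Z_i$ indicate that predictor $i$ is correct on this user. Let $\mathbb A^k$ be the probability that the selected predictor is correct. Write $\mathcal A^k_t=1-\mathcal R^k_t$. The monopoly accuracy $a=\mathcal A^1_t=\mathbb A^1$ and the seed accuracy $p=\mathcal A^k_0=\frac12+\varepsilon$ depend on neither $k$ nor $\alpha$. We take both to lie in $(0,1)$.

**Theorem 3.4.** *Let $\delta>0$ and $\rho$ satisfy $v:=b(1-b)-\rho>6\delta$, where $b=a-\delta$. Put*
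$$c_1=\log\frac{v+\delta}{v-\delta},\qquad c_2=\log\frac{a(1-p)}{(1-a)p}.$$

*(i) Suppose $c_1<\alpha<c_2$, and the two-predictor competition has $\mathcal A^2_t\ge b$ and $\operatorname{Cov}(Z_1,Z_2)\le\rho$. Then $\mathbb A^k$ is maximized at some $k^*$ with $1<k^*<\infty$.*

*(ii) If $\varepsilon<\frac1{14}$ and $a\ge\frac23$, then $0<c_1<c_2<\infty$.*

Taking $\delta=\mathcal A^1_t-\mathcal A^2_t$ and $\rho=\operatorname{Cov}(Z_1,Z_2)$ recovers GZKZ's Theorem 4.4. Indeed, $v+\delta=a-(a-\delta)^2-\rho$, so $c_1$ is their lower endpoint. Also $\frac{1-p}p=\frac{1-2\varepsilon}{1+2\varepsilon}\ge1-4\varepsilon$, so $c_2$ is at least their upper endpoint.

In two respects we follow their proof and not their printed statement. The statement compares $c_1,c_2$ with these endpoints by strict inequalities, but the proof gives exactly the interval between the endpoints. The proof also assumes $a>\frac23$. We do not need their assumptions that accuracy grows with the amount of data or that seed predictors err independently.

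## 4 Discussion

**Related works** The closest work is GZKZ, and we know of no other proof of their theorems. Several ideas used here are theirs:

- a feature value of mass about $1/s$, from their proof of Theorem 4.1;
- two predictors that keep opposite majorities, analyzed through gambler's ruin, from Theorem 4.2;
- two-valued labels that are rescaled to imitate $\alpha=\infty$, from Theorem 4.3(i);
- the comparison of $k=1$, $2$ and $\infty$, from Theorem 4.4.

Our main change is to bring the rare group into the other two risk bounds, where it removes the need to analyze the seeds.

Products of gambler's-ruin functions are classical harmonic functions for simple walks in a quadrant; see Lecouvey and Raschel (2015, Sec. 5.3). Expressing user quality through the fraction of correct predictors follows Kwon et al. (2022, Lemma 1). We verify what we use of both.

Dean et al. (2022) and Su and Dean (2024) study specialization under other learning dynamics. Narang et al. (2026) show that streaming gradient descent can reach arbitrarily poor population risk. Their conclusion resembles Theorem 3.3, but their users follow a fixed platform preference with probability at least $1/2$. Here users respond only to predictions.

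**Extensions, limitations and future works** The risk bounds are worst-case statements. As the original quantifiers permit, the distribution in Theorem 3.2 depends on $s$. For finite $\alpha$, the distribution in Theorem 3.3 depends on $t$, as it does in GZKZ. So our results do not say that seed data is useless for a fixed population. We have not determined the best dependence on $\alpha$ in (1).

## A Extended Discussion

Nothing in this appendix is needed for the proofs in Appendix B.

### A.1 Why Theorem 3.2 insists on positive Bayes risk

Read literally, GZKZ's Theorem 4.2 has an even shorter proof. Let $X$ be uniform on $\{0,1\}$ and $Y=X$. A nearest-neighbor predictor has risk $\frac12$ if it has seen only one of the two points, and risk $0$ otherwise. Hence $\mathcal R^1_t=2^{-s-t}$. A competing predictor is wrong on its missing point, so it acquires that point with probability at most $\frac14$ per round. Hence $\mathcal R^2_t\ge2^{-s}(3/4)^t$, and the ratio is at least $(3/2)^t$.

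This argument works even at $\alpha=0$, where there is no feedback. Theorem 3.2 proves what GZKZ intended, namely a permanent excess over a positive Bayes risk.

### A.2 The two unstated hypotheses

**The learner in Theorem 3.1.** Consistency alone is not enough. On a finite feature space with binary labels, consider the following learner with $n$ samples. At an unseen $x$ it tosses a fair coin. At a seen $x$ it tosses a fair coin with probability $1/n$, and otherwise reports the majority label there. This learner is consistent.

If the Bayes risk is positive, the risk ratio is bounded. If it is zero, each predictor wins each user with probability at least $1/(2k)$. Outside an exponentially unlikely event, it has therefore seen the whole support and at least $t/(4k)$ users by round $t$. So $\mathcal R^k_t=O(1/t)$, while $\mathcal R^1_t\ge\frac1{2(s+t)}$. The ratio is again bounded.

**The lower bound on $a$ in Theorem 3.4.** Take $Y\equiv1$, $t=3$ and $\gamma=\frac1{25}$. Let the predictors guess by independent fair coins, except that a predictor that has won all three rounds says $1$ with probability $\frac12+\gamma$. Accuracy is nondecreasing in the amount of data. Moreover $\varepsilon=0$, $\delta=7\gamma/8$, $\rho=-\gamma^2/64$ and $v=\frac14>6\delta$.

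Use $F,\varphi,\theta$ from Sec. B.2.4, and put $U=2F-1$. Then $\mathbf EU=2\gamma/k^3$ and $\mathbf EU^2=1/k$, so $2\mathbb A^k-1\to\theta$ as $k\to\infty$. Also
$$2\varphi(F)-1=\theta+(1-\theta^2)\Big(U-\frac{\theta U^2}{1+\theta U}\Big),\quad\text{so}\quad 2\mathbb A^k-1\le\theta+(1-\theta^2)\Big(\frac{2\gamma}{k^3}-\frac\theta{2k}\Big).$$
Let $k\ge2$. If $\theta>\gamma$, this bound is below the limit $\theta$. If $\theta\le\gamma$, it is below $2\gamma=2\mathbb A^1-1$. So no finite $k\ge2$ is optimal for any finite $\alpha$.

## B Mathematical Details

### B.1 Definitions

For $0<r<1$, define the gambler's-ruin function $h_r(m)=1-r^{\max(m,0)}$ on the integers. Suppose an integer $m\ge1$ increases by one with probability $u$, decreases by one with probability $d$, and otherwise stays fixed. The expected change of $h_r$ is then
$$(1-r)\,r^{m-1}(ru-d),\qquad\text{which is nonnegative if } d\le ru. \tag{3}$$

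### B.2 Proofs

#### B.2.1 Proof of Theorem 3.1

Let $X$ be uniform on $\{0,1\}$ and $Y=X$. The Bayes risk is zero, so $\mathcal R^1_t\to0$. Also $\mathcal R^1_t>0$, since all $s+t$ labels may coincide.

With probability $2^{-ks}$, every seed of predictor 1 has label $1$ and every other seed has label $0$. Predictor 1 then says $1$ everywhere and the others say $0$ everywhere. Each user selects a predictor that agrees with the user's label, so this state persists. Every predictor has risk $\frac12$ in this state, so $\mathcal R^k_t\ge2^{-ks-1}$ for all $t$. ∎

#### B.2.2 Proof of Theorem 3.2

Put $\eta=1/(4s)$. With probability $1-\eta$ a user is $(0,0)$. Otherwise the user is *rare*: $X=1$, and $Y$ is $1$ with probability $1-\epsilon$ and $0$ with probability $\epsilon$. The Bayes risk is $\eta\epsilon$, and $\mathcal R^1_t\to\eta\epsilon$ by the law of large numbers.

Let the *margin* $S^i_t$ be the number of rare 1s minus the number of rare 0s that predictor $i$ holds after $t$ rounds. At $x=1$, the predictor says $1$ if its margin is positive and $0$ if it is negative. Call the market *split* if $S^1_tS^2_t<0$. The average error on rare users is always at least $\epsilon$, and it equals $\frac12$ in a split market. Thus
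$$\mathcal R^2_t\ge\eta\epsilon+\eta\big(\tfrac12-\epsilon\big)\Pr(\text{split at } t). \tag{4}$$

**A split tends to persist.** Define
$$\Phi_t=h_\mu(|S^1_t|)\,h_\mu(|S^2_t|)\ \text{ if the market is split},\qquad \Phi_t=0\ \text{ otherwise}.$$
We claim that $\Phi$ is a submartingale. Since $\Phi\ge0$, only split states need checking. In such a state, a rare user is $e^\alpha$ times as likely to select the correct predictor as the wrong one. So the ratio $d/u$ for $|S^i|$ equals
$$\frac{1-\epsilon}{\epsilon e^\alpha}=\mu\ \text{ for the negative margin},\qquad \frac{\epsilon}{(1-\epsilon)e^\alpha}\le\mu\ \text{ for the positive margin}.$$
By (3), each factor of $\Phi$ has nonnegative expected change. A round changes at most one factor, so the product also has nonnegative expected change. The product still equals $\Phi$ if a margin reaches zero, because $h_\mu(0)=0$. This proves the claim.

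**A split occurs.** Let $G$ be the event that the following three things happen:

- No seed is rare. This has probability at least $1-2s\eta=\frac12$.
- The first two rare users have different labels. This has probability $2\epsilon(1-\epsilon)\ge\epsilon$, independently of the seeds.
- These two users select different predictors. Given the above, this has probability at least $\frac12$, because the predictor that won the first is wrong about the second.

So $\Pr(G)\ge\epsilon/4$. Let $T$ be the round of the second rare user, which is almost surely finite. On $G$, the margins at time $T$ are $1$ and $-1$, so $\Phi_T=(1-\mu)^2$. Since $0\le\Phi\le1$ and $\Phi$ is a submartingale,
$$\Pr(\text{split at }t)\ \ge\ \mathbf E\Phi_t\ \ge\ \sum_{n\le t}\mathbf E\big[\Phi_t\mathbf 1_{G\cap\{T=n\}}\big]\ \ge\ (1-\mu)^2\Pr(G,\ T\le t).$$
The right side tends to $(1-\mu)^2\Pr(G)\ge(1-\mu)^2\epsilon/4$. Substituting in (4) gives (1) for the limit inferior.

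**The limit exists.** Put $r=\epsilon/(1-\epsilon)$. A predictor with positive margin wins a rare 1 with probability at least $\frac12$, and a rare 0 with probability at most $\frac12$. By (3), $h_r(S^i_t)$ is a submartingale. When $S^i_t=0$, its expected increase is at least $c=(1-r)\eta(1-\epsilon)/(1+e^\alpha)>0$. Since $0\le h_r\le1$, we get $\sum_t\Pr(S^i_t=0)\le1/c$.

Almost surely, then, each margin eventually has a fixed nonzero sign. Each predictor also eventually holds a copy of $(0,0)$, because $\alpha<\infty$. Its predictions at both points are therefore eventually constant, and $\mathcal R^2_t$ converges by bounded convergence.

**The bound (2).** Take $\epsilon=\frac25$ and put $z=e^{-\alpha}<\frac12$. The concave function $(1-\frac32z)(1+2z)$ is at least $\frac12$ at both ends of $[0,\frac12]$, and hence throughout. So the excess over 1 in (1) is
$$\frac1{40}\Big(1-\frac32z\Big)^2\ \ge\ \frac1{160(1+2z)^2}\ =\ \frac1{160}\Big(1-\frac2{2+e^\alpha}\Big)^2 .$$
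For $s\ge2$, the coefficient in (2) is at most $\frac1{108}\cdot\frac23<\frac1{160}$. ∎

#### B.2.3 Proof of Theorem 3.3

Let $X\equiv1$ and $Y\sim\mathrm{Bernoulli}(\eta)$, with $0<\eta<1$. This is a linear model with $W=\eta$. Each predictor outputs the mean of its labels, so $\mathcal R^1_t\to\eta(1-\eta)$.

First let $\alpha=\infty$. With probability $(1-\eta)^{ks}$, all seed labels are $0$. The predictor that wins the first user with label $1$ then becomes the only one with a positive prediction. From then on it wins every $1$ and no $0$, while the others keep predicting $0$. Almost surely its prediction tends to $1$, and its risk tends to $1-\eta$. By Fatou's lemma, the ratio $Q_t(\eta)=\mathcal R^k_t/\mathcal R^1_t$ of this competition satisfies
$$\liminf_{t\to\infty}Q_t(\eta)\ \ge\ \frac{(1-\eta)^{ks}}{k\eta}. \tag{5}$$

Now let $0<\alpha<\infty$. Multiplying $Y$ by $\Delta$ multiplies every loss by $\Delta^2$. This has the same effect on the risk ratio as replacing $\alpha$ by $\alpha\Delta^2$. For fixed $t$ there are finitely many histories, and each selection probability tends to its value at $\alpha=\infty$ as $\Delta\to\infty$.

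Hence $\sup_{\mathcal D}\mathcal R^k_t/\mathcal R^1_t\ge Q_t(\eta)$ for every $t$ and every $0<\alpha\le\infty$. Apply (5) and let $\eta\to0$. ∎

#### B.2.4 Proof of Theorem 3.4

Let $F=\frac1k\sum_iZ_i$. By the selection rule,
$$\mathbb A^k=\mathbf E\varphi(F),\qquad \varphi(f)=\frac{e^\alpha f}{e^\alpha f+1-f}.$$
The function $\varphi$ is increasing and concave on $[0,\infty)$.

**Many predictors are worse than one.** At most $t$ predictors have been retrained, so $\mathbf EF\le p+t/k$. Jensen's inequality gives $\mathbb A^k\le\varphi(p+t/k)$. The condition $\alpha<c_2$ says exactly that $\varphi(p)<a$. So $\mathbb A^k<\mathbb A^1$ for all large $k$.

**Two predictors are better than one.** Put $\theta=\frac{e^\alpha-1}{e^\alpha+1}$ and $x=\mathcal A^2_t$. By symmetry, $\mathbf EZ_1=\mathbf EZ_2=x$. Since $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(\frac12)=\frac{1+\theta}2$,
$$\mathbb A^2=x+\tfrac\theta2\Pr(Z_1\ne Z_2)=x+\theta\big(x-x^2-\operatorname{Cov}(Z_1,Z_2)\big)\ \ge\ b+\theta v .$$
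The inequality holds because $x+\theta(x-x^2)$ is increasing for $x\le1$. The condition $\alpha>c_1$ says exactly that $\theta v>\delta$. So $\mathbb A^2>\mathbb A^1$, and (i) follows.

For (ii), $v>6\delta>0$ gives $1<e^{c_1}<\frac75$. The bounds $a\ge\frac23$ and $p<\frac47$ give $e^{c_2}>2\cdot\frac34>\frac75$. ∎
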